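# Exact Realization of Continuous-time Consensus by a Bounded Number of Gossip Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many discrete-time pairwise updates are needed to reproduce a continuous-time consensus process exactly. We prove that every transition matrix of $n$ first-order agents with nonnegative time-varying weights is a product of $N(n)$ gossip matrices. Each gossip matrix moves one agent toward another, and any pair of agents may be used. The number $N(n)$ is independent of the weights, the time horizon and the determinant. The same bound covers hybrid systems whose discrete-time agents update one at a time. This gives a uniform bound, previously known for $n\le3$, in the bang-bang problem for embeddable stochastic matrices. Consequently, embeddability in a time-inhomogeneous Markov chain is a semialgebraic and decidable property in every dimension. The number $N(n)$ is computable, but no explicit estimate is obtained.

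## I. Introduction

Consensus theory has been developed both in discrete time [1] and in continuous time [2]. The simplest discrete-time mechanism is gossip [3], in which a single pair of agents interacts at each step. In continuous time, all agents may move at once and the weights may vary arbitrarily fast.

Zheng, Ma and Wang [4] placed both kinds of agents in one hybrid network. They obtained consensus criteria by replacing the motion between sampling instants with a stochastic matrix. In their gossip protocol, continuous-time and discrete-time pairs produce $2\times2$ blocks of the same form. It is natural to ask whether this equivalence extends from pairs to whole networks, and how many discrete steps it requires.

For Markov chains, this is the bang-bang problem. Goodman [5] formulated embedding in a time-inhomogeneous chain as a control problem. Johansen showed that embeddable matrices are the nonsingular limits of finite products of gossip (Poisson) matrices [6], and that interior points of the embeddable set are finite products [7]. Frydman and Singer [8] treated birth and death chains. For $n=3$, Johansen and Ramsey [9] showed that six factors suffice when the determinant is at least $1/2$, and Frydman [10] found a matrix needing seven. Kulp et al. [11] solved the analogous problem for planar polygons with at least four vertices. Recently, Robert [12] proved that seven factors always suffice for $n=3$. A survey is given in [13].

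We know of no uniform bound for any $n\ge4$. Bounding the number of factors near the identity would not be enough, because subdividing time then gives a count that grows with the horizon. This paper makes three contributions. First, we prove a bound depending only on $n$, which also holds for singular limits. Second, we show that one fixed finite gossip schedule, with adjustable gains, realizes the transition matrices of all the hybrid systems of Section II-C. Third, we prove that embeddability is decidable.

Some devices in the proof have classical sources. Our tracks are related to Blackwell's decomposition of inhomogeneous chains [14]. The cutting argument in Lemma 5 follows the typical sequences of [15], and the variation in Lemma 6 is of Goh type [16].

Section II collects the tools and defines the system. Section III contains the results and proofs. Section IV gives two examples, and Section V concludes.

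**Notation:** $\mathcal I_n=\{1,\dots,n\}$, $\mathbf e_i$ is a canonical vector, and $E_{ij}=\mathbf e_i\mathbf e_j^T$. The all-ones vector is $\mathbf 1$, and $\mathbf 1_S$ is the indicator of $S$. Inequalities and absolute values of matrices are entrywise, and $\|\cdot\|_1$ is the sum of the absolute entries.

## II. Preliminaries

### A. Matrix theory and graph theory

A *gossip matrix* is
$$G_{ij}(\theta)=I+\theta\mathbf e_i(\mathbf e_j-\mathbf e_i)^T,\qquad i\ne j,\quad 0\le\theta\le1 .$$
Let $\mathcal P_N$ be the compact set of products of $N$ gossip matrices. A stochastic matrix is *embeddable* if it equals $P(1)$, where $\dot P=PQ(t)$, $P(0)=I$, and $Q$ is bounded and measurable with nonnegative off-diagonal entries and zero row sums.

With $D$ ranging over nonnegative diagonal matrices and $\Pi$ over permutation matrices, put
$$\mathcal G_N=\{DP\Pi:P\in\mathcal P_N\},\qquad \mathcal C_N=\{DP:P\in\mathcal P_N\}\cap GL_n .$$
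Let $\mathcal G=\bigcup_N\mathcal G_N$, and let $\mathcal C$ be the closure of $\bigcup_N\mathcal C_N$ in $GL_n$. By [5], [6], $\mathcal C$ consists of the matrices $DP$ with $D$ nonsingular and $P$ embeddable. Interiors are taken in the space of all matrices. An *atom* is a nonnegative matrix with at most one nonzero off-diagonal entry.

**Lemma 1.**

(a) Atoms belong to $\mathcal G_1$, and $\mathcal G_N\mathcal G_{N'}\subset\mathcal G_{N+N'}$. The set $\mathcal G_N$ is closed, semialgebraic and invariant under transposition. The same holds for $\mathcal C_N$ within $GL_n$.

(b) If $x,y\ge0$, then $I+xy^T\in\mathcal G_{n^2}$. A nonnegative matrix equal to $I$ outside a $2\times2$ principal block belongs to $\mathcal G_2$.

(c) There is $C=C(n)$ such that, if $x,y>0$, $|Z|\le xy^T$ and $Z_{ij}>C(y^Tx)x_iy_j$ for $i\ne j$, then $I+Z\in\operatorname{int}\mathcal C_{n^2}$.

*Proof.* (a) An atom is the diagonal matrix of its row sums times a gossip matrix. Hence diagonal factors can be moved to the left, and permutations to the right. The transpose of a gossip matrix is an atom. Closedness follows from the compactness of $\mathcal P_N$.

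(b) By scaling and closedness, it suffices to consider $(1-\theta)I+\theta\mathbf 1\pi^T$ with $\pi$ a probability vector. This matrix moves $n$ points toward one point of their convex hull. Move them one at a time. The target stays in the convex hull, and each move takes $n-1$ gossip steps. After scaling and permuting, a $2\times2$ block is stochastic with off-diagonal entries satisfying $a+b\le1$. It then equals $G_{21}(b/(1-a))G_{12}(a)$, with $0/0=0$.

(c) The norm $\|Z\|=\max|Z_{ij}|/(x_iy_j)$ satisfies $\|ZZ'\|\le y^Tx\|Z\|\|Z'\|$. Thus $u\mapsto\prod_{i,j}(I+u_{ij}E_{ij})-I$ is within $O(y^Tx)$ of the identity map in $C^1$ on the ball of radius 2. By the contraction principle, every matrix near $Z$ has a preimage with positive off-diagonal entries. ∎

A *word* is a sequence $G_1,G_2,\dots$ of atoms or permutation matrices, and $P(s,t)=G_{s+1}\cdots G_t$. Its graph has *points* $(i,r)$, with an edge of weight $(G_r)_{ij}$ from $(i,r-1)$ to $(j,r)$. Entries of $P(s,t)$ are sums of weights of walks. A set $S$ of points, with sections $S_r$, is *closed* if no edge of positive weight leaves it. It is *proper* if $\emptyset\ne S_r\ne\mathcal I_n$ for all $r$. A word without zero rows can be made stochastic by a *rescaling* $G_r\mapsto D_{r-1}^{-1}G_rD_r$, where the last positive diagonal matrix is arbitrary.

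For a positive matrix $B$, let $\Delta(B)=\max\log\frac{B_{ik}B_{jl}}{B_{il}B_{jk}}$. This quantity is invariant under scaling and transposition. Birkhoff's inequality [17] states that $\Delta(AB)\le\tanh(\Delta(A)/4)\Delta(B)$. If a product $P$ of stochastic matrices contains the factor $B$, then
$$P_{ik}\le e^{\Delta(B)}P_{jk}\quad\text{for all }i,j,k.\tag{1}$$

**Definition 1.** A matrix has *slack* if it belongs to $(\operatorname{int}\mathcal G)\,\mathcal G$.

If $P$ has slack and $B\in\mathcal G$ is positive, then $PB$ and $BP$ have slack. For $BP$, use Lemma 1(c) and $(I-\tau B\mathbf 1\mathbf 1^T)BP=B(I-\tau\mathbf 1\mathbf 1^TB)P$ with small $\tau$.

### B. Real closed fields

Limits of counterexamples will be taken in a nonprincipal ultrapower $\mathbb K$ of $\mathbb R$. We use transfer, countable saturation and overspill [18]. Words over $\mathbb K$ are internal and may have infinite hyperinteger length.

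Let $H\supset\mathbb R$ be a convex additive subgroup of $\mathbb K$, and let $v(x)$ be the class of $-\log|x|$ in $\mathbb K/H$. Then $v(x+y)=\min\{v(x),v(y)\}$ for $x,y\ge0$. A positive number with $v=0$ is called *moderate*.

The ring $\{v\ge0\}$ contains a real closed field $\Bbbk$ such that each element $x$ has a unique *residue* $\bar x\in\Bbbk$ with $v(x-\bar x)>0$ [19]. By Tarski's theorem [20], first-order statements pass between $\mathbb R$, $\Bbbk$ and $\mathbb K$. This gives the following fact.

**(R)** Let $\mathcal A$ be semialgebraic over $\mathbb Q$, and let the entries of $X$ have $v\ge0$. If $\bar X\in\operatorname{int}\mathcal A$, then $\mathcal A$ contains a ball of moderate radius about $X$. If $\mathcal A$ is closed and $X\in\mathcal A$, then $\bar X\in\mathcal A$.

### C. Hybrid multi-agent system

Agents $1,\dots,m$ evolve in continuous time, where $0\le m\le n$. The others hold their states between instants $t_k\to\infty$, and one of them, $i_k$, updates at $t_k$:
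$$\begin{aligned}\dot x_i&=\sum_j a_{ij}(t)(x_j-x_i),&&i\in\mathcal I_m,\\ x_i(t_k^+)&=x_i(t_k)+h_k\sum_ja_{ij}(t_k)\big(x_j(t_k)-x_i(t_k)\big),&&i=i_k.\end{aligned}\tag{2}$$
The weights are nonnegative and locally integrable, and $0\le h_k\sum_ja_{i_kj}(t_k)\le1$.

## III. Main results

**Theorem 1.** For every $n$ there is $N=N(n)$ such that every embeddable $n\times n$ matrix is a product of $N$ gossip matrices. So is every limit of finite products of gossip matrices.

The theorem is proved in Section III-D by induction on $n$, through two statements.

- **(H1)** $\mathcal C=\mathcal C_N$ and $\mathcal G=\mathcal G_N$ for some $N$.
- **(H2)** For some $M$, every product of $M$ positive matrices from $\mathcal G$ has slack.

Both are trivial for order 1. From now on $n\ge2$, and both are assumed for all smaller orders.

### A. Criteria for interior points

**Lemma 2.** Let $G_1,\dots,G_T$ be a stochastic word and $0<\delta<1$. One of the following holds.

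(a) There are matrices $p_0,\dots,p_T\ge0$ with zero diagonals such that $\sum_r\|p_r\|_1=1$ and $\sum_r\|G_rp_r-p_{r-1}G_r\|_1<\delta$.

(b) There are $U_1,\dots,U_T$ with entries in $[-1,1]$ such that, with $U_0=U_{T+1}=0$, all off-diagonal entries of $U_rG_r-G_{r+1}U_{r+1}$ are at least $\delta$ for $0\le r\le T$.

In case (b), put $\eta=c\delta$ with a small $c=c(n)>0$. Then $Y_r=(I+\eta U_rG_r)(I+\eta G_{r+1}U_{r+1})^{-1}$ is interior to $\mathcal C_{n^2}$, and
$$G_aY_a\cdots Y_{b-1}G_b=(I+\eta G_aU_a)\,G_a\cdots G_b\,(I+\eta U_bG_b)^{-1}.\tag{3}$$

*Proof.* The alternative follows by applying the minimax theorem to
$$\sum_r\operatorname{tr}p_r(U_rG_r-G_{r+1}U_{r+1})=\sum_r\operatorname{tr}(G_rp_r-p_{r-1}G_r)U_r .$$
The claim on $Y_r$ follows from Lemma 1(c), and (3) follows from $G(I+\eta UG)=(I+\eta GU)G$. ∎

If $p,p'\ge0$ have zero diagonals and $z\ge0$, then comparing $(i,i)$ entries shows that
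$$p(I+z\mathbf e_i^T)=(I+z\mathbf e_i^T)p'\ \Longrightarrow\ p_{ij}=0\text{ whenever }z_j>0.\tag{4}$$

Put $q=15n^2$. A product of $q$ factors is *rank-stable* if each factor has the same rank as the product.

**Lemma 3.**

(a) In Lemma 2(b), suppose that an initial segment $G_1\cdots G_L$ can be grouped into a rank-stable product. Then $Y_0G_1Y_1\cdots G_LY_L\in\operatorname{int}\mathcal G_{N'}$, where $N'=N'(n,L)$.

(b) Let $P=P_1\cdots P_q$ be positive and rank-stable. Suppose that the factors lie in $\mathcal G$ and have no zero rows, and that $P_1$ has slack. Then $P\in\operatorname{int}\mathcal G_{N'}$, where $N'$ depends only on $n$ and the word lengths in the hypotheses.

*Proof.* (a) Split each $Y_r$ into two factors from $\operatorname{int}\mathcal C_{n^2}$. The product becomes $F_1\cdots F_L$, where $F_r$ is $G_r$ with an invertible interior factor on each side.

Each $F_r$ is interior to some $\mathcal G_{N''}$ with $N''=N''(n)$. This is clear if $G_r$ is invertible. Otherwise $G_r=(I+E_{ij})D_0$, where $D_s$ is the identity with its $(i,i)$ entry replaced by $s$. Nearby matrices are obtained by perturbing the outer factors and replacing $D_0$ with $D_s$. For small fixed $\tau$, the outer factors can supply the transvections in $(I+\tau E_{ij})D_s(I+\tau E_{ji})$. This matrix is nonnegative for $s\ge-\tau^2$, so it lies in $\mathcal G_2$.

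It remains to show that multiplication is open at $(F_1,\dots,F_L)$. By the interval decomposition of a sequence of linear maps [21], we can choose a basis at each time so that every $F_r$ is diagonal with entries 0 and 1. By (3) and rank-stability, all $q$ groups then equal the same matrix $\operatorname{diag}(I,0)$. Up to outer factors near $I$, any nearby matrix is $\operatorname{diag}(I,W)$ with $W$ small.

By perturbing the zero entries, we can give each group any small diagonal lower block $\Lambda$. Fix a small $\epsilon>0$, and take $\Lambda_{ii}=\epsilon$ with the other diagonal entries $\epsilon^2$. For $|u|\le1$, two consecutive groups can then produce
$$\Lambda(I+u\epsilon E_{ij})\,\epsilon^4\Lambda^{-1}=\epsilon^4(I+uE_{ij}).$$
Gaussian elimination with complete pivoting writes $W$ as a product of at most $7n^2$ such transvections and one diagonal matrix of size $O(\|W\|_1)$. Thus every sufficiently small $W$ is attained.

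(b) Write $P_1=(I+\tau\mathbf 1\mathbf e_1^T)P_1'$, where $P_1'\in\mathcal G$ has no zero rows. Expand all factors into a word and make it stochastic. Suppose that matrices $p_r\ge0$ with zero diagonals satisfy $G_rp_r=p_{r-1}G_r$. By (4), the first row of $p_0$ vanishes. Since $p_0P=Pp_T$ and $P>0$, we get $p_T=0$. Then $p_rP(r,T)=0$, so every $p_r$ vanishes. By compactness, Lemma 2(b) holds for some $\delta$, and part (a) applies. ∎

Because the word lengths are bounded, Lemma 3 holds over every real closed field.

### B. Words with a closed set

For $w\le n$, let $\mathcal G(w)$ consist of the rectangular matrices that belong to $\mathcal G$ of order $w$ after padding with zeros. This class is closed under products.

**Lemma 4.** For $w<n$ there is $M'$ with the following property. Let $B_1,\dots,B_{M'}\in\mathcal G(w)$ be positive matrices of compatible sizes, and let the $D_k$ be nonzero nonnegative diagonal matrices. Then some $B_{ab}=B_aD_aB_{a+1}\cdots D_{b-1}B_b$ is interior to $\mathcal G(w)$ among matrices of its size.

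*Proof.* Take $M'=(M+q)^w$ and cut the index range into $M+q$ equal groups. If some group has larger rank than the whole product, pass to that group and repeat. We end with a range $[a,b]$ whose groups all have the rank of $B_{ab}$. Between groups, delete the indices where $D_k$ vanishes and absorb $D_k$. Then $B_{ab}$ is a product of $M+q$ positive matrices of this rank.

Enlarge these matrices to order $w$ by repeating rows and splitting the matching columns equally. The enlarged matrices are positive and lie in $\mathcal G$. By (H2) and Lemma 3(b), their product is interior. Undoing the enlargement is a linear surjection that maps $\mathcal G$ into $\mathcal G(w)$. ∎

**Lemma 5.** There are $N_0,M_1$, depending only on $n$, such that the following holds for every word of atoms on $[s,t]$ with a proper closed set $S$.

(a) $P(s,t)\in\mathcal G_{N_0}$. If $S_r$ is constant and the atoms are nonsingular, then $P(s,t)\in\mathcal C_{N_0}$.

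(b) Over $\mathbb K$, suppose that all products restricted to $S$ have moderate row sums. Suppose also that $[s,t]$ is cut into $M_1$ intervals, the first being $[s,t_1]$, on each of which the restricted product is positive with $\Delta\in H$. Then there is a moderate $\tau$ such that
$$(I-z\mathbf e_i^T)P(s,t)\in\mathcal G_{N_0}\quad\text{for all }i\in S_s,\ \ 0\le z\le\tau P(s,t_1)\mathbf 1_S .$$

*Proof.* (a) A walk enters $S$ at most once, so $P(s,t)$ is affine in the weights of the entering edges. By Carathéodory's theorem, we can change these weights, keeping the product, so that at most $n^2$ are nonzero. Between the remaining entering edges, the word splits into a part on $S$ and a part on its complement.

Cut each such stretch into $O(n)$ pieces, on each of which $|S_r|$ is largest at one end and smallest at the other. To do so, first cut at a global maximum and a global minimum. Then move outward, cutting alternately at the farthest minimum and the farthest maximum of what remains. After the first such cut on either side, each further cut reduces the range of values.

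Suppose that a piece has product $A\oplus A'$, with $A$ acting on $S$, and that $|S_r|$ goes from its minimum $w_0$ to its maximum $w_1$. Then
$$A\oplus A'=(I\oplus A')(A\oplus I),\qquad A\in\mathcal G(w_1),\quad A'\in\mathcal G(n-w_0).$$
Each factor uses at most $n$ coordinates and has bounded length by (H1). If the maximum comes first, reverse the two factors. For constant $S_r$, no cutting or permutation is needed.

(b) A moderate rescaling makes the word stochastic on $S$. Apply the construction in (a) to $[t_1,t]$. If $M_1$ is large, one piece contains $M'$ whole intervals. Write their restricted products as $B_kD_k$, where $D_k$ holds the column maxima. By (1), the entries of $B_k$ are moderate, and $\bar D_k\ne0$.

Apply Lemma 4 to the residues. By (R), $\mathcal G(w_1)$ contains a ball of moderate radius about some $B_{ab}$. For stochastic $B$ we have $(I-\tau\mathbf 1y^T)B=B(I-\tau\mathbf 1y^TB)$. Hence, for some moderate $\tau<1$, the $S$-part $A$ of the piece satisfies $(I-\tau\mathbf 1y^T)A\in\mathcal G(w_1)$ for all probability vectors $y$.

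Write $P(s,t)=P_0(A\oplus A')P_1$, and take $y^T=\mathbf e_i^TP_0$ and $x=P_0\mathbf 1_S$. Then $(I-\tau x\mathbf e_i^T)P(s,t)$ is a word of bounded length. Also $x\ge P(s,t_1)\mathbf 1_S$ and $x_i=1$. Multiplying on the left by $I+(1-\tau)^{-1}(\tau x-z)\mathbf e_i^T$ proves the claim. ∎

### C. Long products have slack

**Proposition 1.** For every $\ell$ there is $M$ such that every product of $M$ positive matrices from $\mathcal G_\ell$ has slack.

*Proof.* Suppose that there are arbitrarily long counterexamples. Call their factors *blocks*, and call products of consecutive blocks *windows*. No window has slack, so no window is interior to $\mathcal G$.

Take the largest rank attained by arbitrarily long windows. Restricting to those windows and grouping a fixed number of blocks, we may assume that all windows have this rank. By Lemma 3(b), it now suffices to find either an interior window or a window with slack followed by $q$ more blocks.

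The matrix $\mathbf 1\mathbf 1^T$ is interior by Lemmas 1 and 3(b). Hence every window has $\Delta\ge c_0$ for some $c_0>0$. Relabelling coordinates removes all permutations from the words. There are two cases.

#### Case 1: one scale

*For some $k$, there are arbitrarily long windows $J$ in which every window of $k$ blocks has $\Delta\le2\Delta(J)$.*

After regrouping, we obtain over $\mathbb K$ a stochastic word of infinite length in which every block has $\Delta\le2L$ and every window has $\Delta\ge L$. By Birkhoff's inequality and $L\ge c_0$, the number $L$ is infinite.

Let $H=\{x:x/L\text{ is infinitesimal}\}$. Write $X\lesssim Y$ if $|X|\le cY$ with $c$ moderate, and write $\asymp$ for the two-sided relation. The *cost* of a weight $x$ is $-L^{-1}\log x$. An interval is *long* if its length is infinite and lies in $H$.

On a long interval the number of walks is moderate, so each entry of a product is comparable to its heaviest walk. Following edges of weight at least $1/2$ gives a walk of infinitesimal cost from any point. By (1), a heaviest walk of positive weight therefore has finite cost outside its last two blocks.

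**Step 1: choice of tracks.** We pass three times to a long subinterval.

First, let $\omega_j\le1$ be the maximum absolute row sum of the $j$th compound matrix of a product, with $\omega_{n+1}=0$. It is submultiplicative. Let $\rho$ be the largest index for which $\omega_\rho$ has finite cost on some long interval. Subdividing that interval, we get $\omega_\rho\asymp1$, while $\omega_{\rho+1}$ has infinite cost on every long subinterval.

Second, choose a long subinterval spanned by the largest possible number of disjoint walks of infinitesimal cost. Call these walks *tracks*. A walk avoiding the tracks throughout a long subinterval has infinite cost, since otherwise subdivision would give another track. By overspill, there is a finite $m$ such that, on every interval of $m$ steps,
$$\omega_{\rho+1}\le e^{-L},\quad\text{and every walk avoiding the tracks costs at least }3.\tag{5}$$

Third, let $a_{AB}$ be the standard part of the least cost from track $A$ to track $B$ on a long interval. It is at most 2 by (1), and it cannot decrease when the interval shrinks. Take nested intervals approaching the suprema. By saturation, we obtain a long window $[s_0,t_0]$ on all of whose long subintervals the numbers $a_{AB}$ are the same.

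Not all $a_{AB}$ vanish. Otherwise, every starting point could join any heaviest walk at a track for infinitesimal cost, giving $\Delta\in H$. Let $a$ be their least positive value. The relation $a_{AB}=0$ is a preorder. Choose a terminal equivalence class $\mathcal D$ and a track $A\in\mathcal D$, with position $A(r)$ at time $r$. Some track lies outside $\mathcal D$.

**Step 2: an almost closed set.** Put $\theta=a/(4m)$. Let $S$ consist of the points reachable from tracks in $\mathcal D$ along edges of cost at most $\theta$. By (5), such a walk returns to a track within $m+1$ steps, and that track must lie in $\mathcal D$. Thus $S$ is proper, and each of its points is reached from $\mathcal D$ at cost at most $m\theta$. Edges leaving $S$ are called *exits*. They cost more than $\theta$.

On a long interval, the product restricted to $S$ is positive with $\Delta\in H$. Indeed, its heaviest walks meet a track of $\mathcal D$ in the second half, and any starting point in $S$ can join them there at infinitesimal cost.

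Define
$$x_r=P(r,t_0)(\mathbf e_{A(t_0)}+e^{-2L}\mathbf 1),\qquad y_r^T=(\mathbf e_{A(s_0)}+e^{-2L}\mathbf 1)^TP(s_0,r).$$
Let $[r,r']$ be long and infinitely far from both ends, and let $P^S$ denote the product with all exits deleted. Rerouting a heaviest walk at a visit to a track, and using the constancy of $a_{AB}$, gives
$$y_{r'}^T\asymp\mathbf e_{A(r)}^TP(r,r'),\qquad x_r\lesssim P^S(r,r')\mathbf 1_S.\tag{6}$$

A walk from $(i,r)$ to $(j,r')$ with two exits more than $m$ steps apart has
$$\text{weight}\lesssim e^{-\theta L}x_r(i)\,y_{r'}(j).\tag{7}$$
To see this, note that $x\asymp1$ and $y\gtrsim e^{-m\theta L}$ on $S$. The part before the first exit therefore weighs $\lesssim x_r(i)$. If the walk later meets a track in $\mathcal D$, the part after that meeting weighs $\lesssim y_{r'}(j)$, and the first exit supplies $e^{-\theta L}$. Otherwise, between the exits it meets another track or avoids all tracks, so this part costs at least $a-m\theta-o(1)$. The remainder weighs $\lesssim e^{m\theta L}y_{r'}(j)$. Since $a-2m\theta\ge\theta$, (7) follows.

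**Step 3: choice of a minor.** Divide $[s_0,t_0]$ into infinitely many long windows. The Cauchy–Binet formula gives a chain of $\rho\times\rho$ minors, one per window, whose product has moderate absolute value.

Rescale each window $[s,t]$ in two ways, as $\operatorname{diag}(x_s)^{-1}P\operatorname{diag}(x_t)$ and as $\operatorname{diag}(y_s)P\operatorname{diag}(y_t)^{-1}$. The rescaled minors have absolute value at most 1. For either rescaling, their absolute product is $\gtrsim e^{-2nL}$. Hence both are moderate on some window $[s,t]$ other than the first and last.

Write $P=P(s,t)$, and let $P_{\alpha\beta}$ be the selected submatrix. Cramer's rule gives, with vectors restricted to $\alpha$ and $\beta$,
$$|\det P_{\alpha\beta}|\asymp1,\qquad |P_{\alpha\beta}^{-1}|x_s\lesssim x_t,\qquad y_t^T|P_{\alpha\beta}^{-1}|\lesssim y_s^T.\tag{8}$$

**Step 4: removal of exits.** Cut $[s,t]$ into $q+1$ long windows, called *parts*. Give each exit a multiplier, initially 1. Suppose that a part contains $n^2+2$ exits with positive multipliers, mutually more than $m$ steps apart. Vary these multipliers until one vanishes, preserving their sum and the total contribution of walks that use exactly one of the selected exits. Repeat while possible.

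The sum of all multipliers stays in $H$, so the factor by which any walk gains weight is at most moderate. There are moderately many repetitions. By (7), the product of each part $[r,r']$ changes by $\lesssim e^{-\theta L}x_ry_{r'}^T$. Using primes for the new word, we get
$$P-P'\lesssim e^{-\theta L}x_sy_t^T.\tag{9}$$
Thus (8) also holds for $P'$.

Only finitely many exits remain, so Lemma 5(a) represents each part by a finite word. Products of $m$ atoms have changed by $\lesssim e^{-\theta L}$. By (5), $\omega_{\rho+1}$ therefore still has infinite cost on long intervals.

**Step 5: correction of the error.** The first part contains a long interval without exits, starting at some time $s'$. By (6), Lemma 5(b) applies there with $i=A(s')$ and $z=\tau P'(s',t)x_t$, for a small moderate $\tau$. Changing only the first part, we obtain a finite word for
$$P'(I-\tau x_t\tilde y^T),\qquad \tilde y^T=\mathbf e_{A(s')}^TP'(s',t)\asymp y_t^T .$$

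Put $\hat y=y_s+e^{-2L}\mathbf 1$, $u=P'x_t$ and $w^T=\hat y^TP'$. By (1), (6) and (9), $u\asymp x_s$ and $w\asymp y_t$. For small moderate $\sigma$, we have
$$(I-\sigma x_tw^T)^2=(I-\tau x_t\tilde y^T)(I+x_tb^T)$$
with $b\ge0$. By Lemma 1(b), there is thus a finite word for
$$P''=P'(I-\sigma x_tw^T)^2=(I-\sigma u\hat y^T)P'(I-\sigma x_tw^T).$$

Define $Z_1$, supported on the columns $\alpha$, and $Z_2$, supported on the rows $\beta$, by
$$Z_1=(P-P')_{\cdot\beta}(P'_{\alpha\beta})^{-1},\qquad Z_2=P_{\alpha\beta}^{-1}P_{\alpha\cdot}-(P'_{\alpha\beta})^{-1}P'_{\alpha\cdot}.$$
With the notation $X^\circ=X_{\cdot\beta}X_{\alpha\beta}^{-1}X_{\alpha\cdot}$, they satisfy
$$(I+Z_1)P'^\circ(I+Z_2)=P^\circ.\tag{10}$$
By (8) and (9), $Z_1\lesssim e^{-\theta L}x_sy_s^T$ and $Z_2\lesssim e^{-\theta L}x_ty_t^T$. Consequently, Lemma 1(c) applies to
$$V_1=(I+Z_1)(I-\sigma u\hat y^T)^{-1},\qquad V_2=(I-\sigma x_tw^T)^{-1}(I+Z_2).$$
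Hence $Q=(I+Z_1)P'(I+Z_2)=V_1P''V_2$ is a finite word.

**Step 6: exact recovery.** Now replace $H$ by $\{x:x/L\text{ is finite}\}$, and take residues in this coarser sense. Put $D=\operatorname{diag}(y_t)^{-1}$. By (1) and (6), the entries of $PD$ are moderate.

All $(\rho+1)$-minors of $PD$ and $P'D$ have zero residue, whereas their $(\alpha,\beta)$ minors do not. The Schur complement formula gives $\overline{PD}=\overline{P^\circ D}$ and $\overline{P'D}=\overline{P'^\circ D}$. The matrices $Z_1$ and $D^{-1}Z_2D$ are bounded, so (10) yields $\overline{PD}=\overline{QD}$.

Factor $QD$ according to the parts. Attach $V_1$ to the first part, and combine the last two parts with everything on their right. The residues of these $q$ factors lie in $\mathcal G$, have no zero rows, and have rank $\rho$. The first has slack by Lemma 1(c), because $u$ and $\hat y$ now have moderate entries.

By Lemma 3(b), $\overline{PD}$ is interior to some $\mathcal G_{N'}$. By (R), so is $PD$. Thus the window $P$ is interior, a contradiction.

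#### Case 2: unboundedly many scales

*For every $k$, each sufficiently long window $J$ contains a window of $k$ blocks with $\Delta>2\Delta(J)$.*

**Step 1: choice of the valuation.** Take rapidly increasing finite lengths $m_k$, with $m_{k+1}\ge5m_k$. Over $\mathbb K$, choose windows $J_1\subset J_2\subset\cdots$ such that $J_k$ maximizes $\Delta$ among the windows of $m_k$ blocks in $J_{k+1}$. Then $\Delta(J_k)>2\Delta(J_{k+1})$, so all these numbers are infinite.

Each $J_{k+1}$ extends at least $2m_k$ blocks beyond $J_k$ on one side. Transposition preserves ranks, $\Delta$ and interior points. We may therefore assume that this side is the right for infinitely many $k$. Start time at $J_1$, and set
$$H=\{x:|x|\le\Delta(J_k)\text{ for all }k\}.$$
No finite window has $\Delta\in H$. However, for each $k$ there are arbitrarily late finite windows with $\Delta\le\Delta(J_k)$. Their classes in $\mathbb K/H$ become smaller than any given positive element.

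By saturation, there is a window $[s^*,T]$, followed by $q$ more blocks, with $s^*$ infinite and $T,\Delta(P(s^*,T))\in H$. Rescale so that the word is stochastic up to $T$ and $P(s^*,T)$ has moderate entries. Then $P(r,T)$ has moderate entries for every finite $r$. All other times below are finite.

**Step 2: choice of tracks.** The *cost* of a walk is now the valuation of its weight. A walk is *free* if its cost is zero, and "reaches" refers to free walks. Every point starts an unending free walk.

Choose a largest family of disjoint unending free walks, allowing any starting time, and call them *tracks*. By König's lemma, for each $s$ there is $s'$ such that every free walk from time $s$ to time $s'$ meets a track.

Discard an initial segment so that three conditions hold. The tracks start at time 0. A track $A$ that reaches a track $B$ does so arbitrarily late, which we write as $A\to B$. Finally, $\lim_t\operatorname{rank}\bar P(s,t)$ is independent of $s$. Let $F(z)$ be the set of tracks reached from the point $z$.

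**Step 3: modification of an initial segment.** Fix a track $B$. Let $K$ consist of the points that are reached from $B$ and that reach $B$.

For each $s$ and all large $t$, every point at time $s$ that reaches $B$ reaches all of $K_t$. Indeed, it reaches all tracks equivalent to $B$ by some fixed time, and a sufficiently long free walk within $K$ meets one of them afterward. It follows that $K_t\ne\mathcal I_n$ for large $t$. Otherwise $\bar P(0,t)$ would be positive for some $t$, contrary to Step 1.

In the residue word, take a late stretch of $(n^2+1)M_1$ consecutive intervals $[s,t]$ of the kind just described. The points that do not reach $B$ form a closed set. By Carathéodory's theorem, we can preserve the product of the stretch while retaining at most $n^2$ edges into this set. No zero rows arise.

Now $K$ is closed on $M_1$ consecutive intervals, starting at some time $s_B$. By Lemma 5(b), their product has a word over $\Bbbk$, without zero rows, that begins with
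$$I+z\mathbf e_{B(s_B)}^T,\qquad z_j>0\text{ whenever }B\in F(j,s_B).\tag{11}$$

Do this for every track, in disjoint stretches. Choose $s_1$ beyond these stretches, and place them late enough that $\bar P(0,s_1)$ is a rank-stable product whose last factor contains them all. After rescaling, we have a finite stochastic word over $\Bbbk$ for $\bar P(0,s_1)$. Append the original atoms on $[s_1,T]$, keeping their time labels.

**Step 4: the dual sequence.** Suppose that Lemma 2(b) holds for the combined word. Put $V=G_{s_1+1}U_{s_1+1}$. By (3) and Lemma 3(a), the matrix $\bar P(0,s_1)(I+\eta V)^{-1}$ is interior to a fixed $\mathcal G_{N'}$.

For given $\delta$, the finitely many data concerning the initial word range over a closed and bounded semialgebraic set over $\Bbbk$. The least distance to the complement of $\mathcal G_{N'}$ is therefore a positive semialgebraic function of $\delta$. Such a function is at least $\delta^C$ for small $\delta$, with $C$ finite [20, §2.6].

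Choose $\delta$ with $0<Cv(\delta)<v(P(0,s_1)-\bar P(0,s_1))$ entrywise. Then $P(0,s_1)(I+\eta V)^{-1}$ is also interior. By (3),
$$P(0,T)=P(0,s_1)(I+\eta V)^{-1}\,G_{s_1+1}Y_{s_1+1}\cdots G_TY_T$$
has slack, which is impossible.

Thus Lemma 2(a) holds for this $\delta$. Along the combined word,
$$P(s,t)p_t=p_sP(s,t)+O(\delta).\tag{12}$$
In particular, $p_r\mathbf 1=P(r,T)p_T\mathbf 1+O(\delta)$. The total mass is 1 and $T$ is moderate, so $p_T\mathbf 1$ has a moderate entry. Hence every row of $\bar p_r$ is nonzero for finite $r\ge s_1$.

For $r\ge s_1$, define
$$\Psi(i,r)=\bigcup\{F(j,r):(\bar p_r)_{ij}>0\}.$$
By (12), these nonempty sets decrease along free walks. Choose $s\ge s_1$ after which $\Psi$ has a constant value $\mathcal R(B)$ on each track $B$. Then $\mathcal R(B)\subset\Psi(z)$ whenever $B\in F(z)$.

By (4) and (11), row $B(s_B)$ of $\bar p_{s_B}$ vanishes at all points that reach $B$. The modified word has no new connections from time $s_B$ to times after $s_1$, and it retains the connection along $B$. Thus (12) gives
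$$B\notin\mathcal R(B)\quad\text{for every track }B.\tag{13}$$

**Step 5: moving walks backward in time.** An *$r$-hop* from $A$ to $B$ is a walk from $(A(s),s)$ to a point $z$ at time $r$ with $B\in F(z)$. Let $d_r(A,B)$ be the least total cost of a chain of $r$-hops from $A$ to $B$. By (1) and Step 1, $d_r(A,B)\to0$.

We claim that, for all large $r$ and all tracks $A,B,B'$,
$$B'\in\mathcal R(B)\ \Longrightarrow\ d_{r-1}(A',B')\le d_r(A,B)\text{ for some }A'\in\mathcal R(A).\tag{14}$$
Choose $s'$ as in Step 2. Take $r>s'$ so large that every $d_r$ is smaller than $v(\delta)$ and than all positive valuations of entries of $p_s,G_{s+1},\dots,G_{s'}$. By backward induction along an optimal chain, it suffices to treat one hop. Let its cost be $\gamma$, and let its last edge go from $(i,r-1)$ to $(i',r)$.

There is an index $j$ such that
$$B'\in F(j,r-1),\qquad v\big((p_{r-1})_{ij}\big)\le v\big((G_r)_{ii'}\big).\tag{15}$$
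If the gossip matrix $G_r$ does not alter row $i$, then the edge is free, and (15) follows from $B'\in\Psi(i,r-1)$. Otherwise, choose $j$ with $(\bar p_r)_{i'j}>0$ and $B'\in F(j,r)$. Since $(p_{r-1})_{ii}=0$,
$$(G_r)_{ii'}(p_r)_{i'j}\le(p_{r-1}G_r)_{ij}+\delta=(p_{r-1})_{ij}+\delta .$$
This gives the inequality in (15) and forces $j\ne i$. Hence $F(j,r-1)=F(j,r)$.

By (12) and (15), the entry $(p_sP(s,r-1))_{A(s),j}$ has valuation at most $\gamma$. So there are an index $k$ with $(\bar p_s)_{A(s),k}>0$ and a walk from $(k,s)$ to $(j,r-1)$ of cost at most $\gamma$. This walk is free up to time $s'$, so it meets a track $A'\in F(k,s)\subset\mathcal R(A)$. Following $A'$ up to the meeting gives an $(r-1)$-hop from $A'$ to $B'$. This proves (14).

Let $\xi_r=\min\{d_r(B',B):B'\in\mathcal R(B)\}$. Taking $A=B'$ in (14) gives $\xi_{r-1}\le\xi_r$ for all large $r$. Since $\xi_r\to0$, we have $\xi_r=0$ eventually. Thus some tracks satisfy $B_1\in\mathcal R(B_0)$ and $B_1\to B_0$.

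Repeated use of (14) gives $B_{k+1}\in\mathcal R(B_k)$ and $B_{k+1}\to B_k$ for all $k$. There are finitely many tracks, so $B_k\to B_{k+1}$ for some $k$. The set $\mathcal R(B_k)$ is closed under $\to$, and hence contains $B_k$. This contradicts (13) and completes the proof of Proposition 1. ∎

### D. Proof of Theorem 1

Proposition 1 concerns finite words. The next lemma supplies such words at enough boundary points.

**Lemma 6.** The set $\bigcup_N\mathcal C_N$ contains a dense subset of the boundary of $\mathcal C$ in $GL_n$.

*Proof.* Points of $\mathcal C$ nearest to an exterior point are dense in the boundary. At such a point $P$, there is $Z\ne0$ with
$$\langle Z,P'-P\rangle\ge-\tfrac12\|P'-P\|^2$$
for nearby $P'\in\mathcal C$, in the Frobenius norm. Write $P=DP(0,1)$ for an evolution with generator $Q$.

We claim that every time has one-sided neighborhoods on which the edges used by $Q$, on sets of positive measure, do not form a strongly connected graph. By transposition, it suffices to consider right neighborhoods. Suppose that the claim fails at $t_0$. Then the edges used in every right neighborhood of $t_0$ form a strongly connected graph.

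Put $p=P(t_0,1)Z^TDP(0,t_0)\ne0$. For a constant $c$, we have
$$\operatorname{tr}p(W-I)\ge-c\|W-I\|^2\tag{16}$$
whenever $W$ is near $I$ and $WP(t_0,t)\in\mathcal C$. Taking $W$ to be an atom shows that $p\ge0$ and that $p$ has zero diagonal.

Let $(i,j)$ be one of these edges. On $[t_0,t]$, replace $Q$ by $Q-\epsilon fE_{ij}$, where $f$ is the probability density proportional to $Q_{ij}$. For small $|\epsilon|$, the new evolution $P_\epsilon$ lies in $\mathcal C$, and
$$P_\epsilon P(t_0,t)^{-1}=I-\epsilon X+\epsilon^2X_2+O(\epsilon^3).$$
As $t\downarrow t_0$, we have $X\to E_{ij}$ and $X_2\to E_{ij}^2/2=0$. Both signs of $\epsilon$ are allowed, so (16) gives $\operatorname{tr}pX=0$. Hence $p_{ji}=0$.

Suppose that $p_{ik}=0$. Apply (16) to
$$W=(I+\epsilon E_{ij})(I+\eta\epsilon E_{ki})P_\epsilon P(t_0,t)^{-1},\qquad\epsilon,\eta>0.$$
The first-order terms of the trace vanish. Divide by $\epsilon^2$, let $\epsilon\downarrow0$, and then let $t\downarrow t_0$. We obtain $-\eta p_{jk}\ge-c\eta^2$ for every $\eta>0$, so $p_{jk}=0$. Starting from $p_{kk}=0$, strong connectivity gives $p=0$. This contradiction proves the claim.

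By compactness, $[0,1]$ splits into finitely many intervals, on each of which the evolution has a constant proper closed set. On each interval, approximate the evolution by words using the same edges. Lemma 5(a) and closedness put its transition matrix in $\mathcal C_{N_0}$. ∎

*Proof of Theorem 1.* Take a shortest word for a boundary point $P\in\bigcup_N\mathcal C_N$. By Lemma 5(a), every $N_0+1$ consecutive atoms use a strongly connected set of edges. Their diagonals are positive, so every $\ell=(n-1)(N_0+1)$ consecutive atoms have a positive product.

Let $M$ be given by Proposition 1. Every group of $M\ell$ atoms has slack. Its product $B$ is nonsingular, so $(I-\tau\mathbf 1\mathbf 1^T)B\in\mathcal C\Pi$ for a small $\tau>0$ and some permutation $\Pi$. Thus $B\in(\operatorname{int}\mathcal C)\Pi$.

Among $n!$ consecutive groups, some consecutive run has permutations whose product is $I$. Conjugation by permutations preserves $\mathcal C$, so this run is interior to $\mathcal C$. Then $P$ is interior as well, which is false. The word therefore has fewer than $N_1=n!\,M\ell$ atoms. By Lemma 6 and closedness, the whole boundary of $\mathcal C$ lies in $\mathcal C_{N_1}$.

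Now let $P$ be interior. The matrices $P(I-uE_{12})$ are nonsingular, and they have a negative entry for large $u$. One of them, with $u>0$, lies on the boundary. Hence $P\in\mathcal C_N$ with $N=N_1+1$, and $\mathcal C=\mathcal C_N$.

Every word is a limit of nonsingular words, so $\mathcal G=\mathcal G_N$. This proves (H1). Proposition 1 with $\ell=N$ proves (H2), completing the induction. Finally, a stochastic element of $\mathcal C_N$ lies in $\mathcal P_N$, and the compactness of $\mathcal P_N$ gives the assertion on limits. ∎

### E. Hybrid systems and decidability

**Theorem 2.** A matrix lies in the closure of the set of transition matrices of all systems (2) with $n$ agents if and only if it lies in $\mathcal P_{N(n)}$. Moreover, one fixed schedule of $n(n-1)N(n)$ ordered pairs realizes all these matrices through the choice of gains in $[0,1]$.

*Proof.* **(Sufficiency)** A gossip step is an update of (2) with $m=0$.

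**(Necessity)** A discrete update in (2) is a product of $n-1$ gossip matrices. Between updates, the transition matrix is a limit of such products, by step-function approximation of the weights and the Lie product formula. Theorem 1 applies. For the schedule, list all ordered pairs $N(n)$ times and give the unused steps gain zero. ∎

**Remark 1.** The conclusion also holds for every realization of the hybrid gossip protocol in [4] when $h\max a_{ij}\le1/2$. Its $2\times2$ blocks then have nonnegative determinant and lie in $\mathcal P_2$. On the full range $h\max a_{ij}<1$, it holds up to a permutation.

**Theorem 3.** The set of embeddable $n\times n$ matrices is semialgebraic. There is an algorithm that, given $n$ and a stochastic matrix with real algebraic entries, decides whether it is embeddable and, if so, finds a gossip factorization.

*Proof.* By Theorem 1, the embeddable set is $\mathcal P_{N(n)}\cap GL_n$. For each $k$, the equality $\mathcal P_{k+1}=\mathcal P_k$ is a first-order sentence over $\mathbb R$, and so it is decidable. Test it for $k=1,2,\dots$. The search terminates by Theorem 1. Once equality holds, the closed set $\mathcal P_k$ contains all finite products, so $k$ is a valid value of $N(n)$. Quantifier elimination then decides membership and produces the gains. ∎

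## IV. Examples

**Example 1.** Consider $\dot x_1=x_2-x_1$, $\dot x_2=x_3-x_2$, $\dot x_3=0$. For every $t>0$, the transition matrix is
$$G_{23}\Big(1-\frac{1-e^{-t}}{t}\Big)\,G_{12}(1-e^{-t})\,G_{23}\Big(1-\frac{t}{e^t-1}\Big).$$
The horizon changes the gains but not the number of steps.

**Example 2.** The restriction to one discrete update at a time in (2) is needed. Let three agents on a directed cycle update simultaneously, as in the first protocol of [4]. The resulting matrix is
$$(1-h)I+h(E_{12}+E_{23}+E_{31}),\qquad0<h<1 .$$
It is nonsingular, so a gossip factorization would use exactly these three edges. Its first edge $(i,i+1)$ would be followed later by $(i+1,i+2)$, making the $(i,i+2)$ entry positive. Hence no factorization exists.

## V. Conclusions

We proved that the transition matrix of any continuous-time consensus process with nonnegative weights is reproduced exactly by a number of gossip steps depending only on the number of agents. The bound also covers hybrid systems with sequential discrete updates, and limits over infinite horizons. It makes time-inhomogeneous embeddability decidable in every dimension. Two questions remain: the growth rate of $N(n)$, and whether a uniform bound holds when gossip is restricted to the edges of a prescribed graph.

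## References

[1] A. Jadbabaie, J. Lin and A. S. Morse, "Coordination of groups of mobile autonomous agents using nearest neighbor rules," *IEEE Trans. Autom. Control*, 48, 2003.

[2] R. Olfati-Saber and R. M. Murray, "Consensus problems in networks of agents with switching topology and time-delays," *IEEE Trans. Autom. Control*, 49, 2004.

[3] S. Boyd, A. Ghosh, B. Prabhakar and D. Shah, "Randomized gossip algorithms," *IEEE Trans. Inf. Theory*, 52, 2006.

[4] Y. Zheng, J. Ma and L. Wang, "Consensus of hybrid multi-agent systems," arXiv:1512.03189.

[5] G. S. Goodman, "An intrinsic time for non-stationary finite Markov chains," *Z. Wahrsch. Verw. Gebiete*, 16, 1970.

[6] S. Johansen, "A central limit theorem for finite semigroups and its application to the imbedding problem for finite state Markov chains," *Z. Wahrsch. Verw. Gebiete*, 26, 1973.

[7] S. Johansen, "The Bang-Bang problem for stochastic matrices," *Z. Wahrsch. Verw. Gebiete*, 26, 1973.

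[8] H. Frydman and B. Singer, "Total positivity and the embedding problem for Markov chains," *Math. Proc. Cambridge Philos. Soc.*, 86, 1979.

[9] S. Johansen and F. L. Ramsey, "A Bang-Bang representation for 3×3 embeddable stochastic matrices," *Z. Wahrsch. Verw. Gebiete*, 47, 1979.

[10] H. Frydman, "On a number of Poisson matrices in Bang-Bang representations for 3×3 embeddable matrices," *J. Multivariate Anal.*, 13, 1983.

[11] I. Kulp, C. Ochanine, L. Richard, L. Robert and S. Whitman, "Decreasing paths of polygons," arXiv:2402.12643.

[12] L. Robert, "Bang–bang representation of 3×3 embeddable stochastic matrices," arXiv:2608.08242.

[13] M. Baake and J. Sumner, "Embedding of Markov matrices for $d\le4$," arXiv:2311.02596.

[14] D. Blackwell, "Finite non-homogeneous chains," *Ann. of Math.*, 46, 1945.

[15] H. L. Bodlaender and T. Kloks, "Efficient and constructive algorithms for the pathwidth and treewidth of graphs," *J. Algorithms*, 21, 1996.

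[16] A. A. Agrachev and Y. L. Sachkov, *Control Theory from the Geometric Viewpoint*, Springer, 2004.

[17] E. Seneta, *Non-negative Matrices and Markov Chains*, Springer, 1981.

[18] R. Goldblatt, *Lectures on the Hyperreals*, Springer, 1998.

[19] L. van den Dries and A. H. Lewenberg, "T-convexity and tame extensions," *J. Symbolic Logic*, 60, 1995.

[20] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[21] P. Gabriel, "Unzerlegbare Darstellungen I," *Manuscripta Math.*, 6, 1972.
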